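\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Location of the Maxima of Signed Gaussian Mixtures and Least-Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distance from the largest peak of a sum of $M$ Gaussians in $\R^n$, with weights of both signs, to the nearest mean. Such sums are the residuals that drive greedy Gaussian mixture decomposition. We make no assumption on the size of the weights or the separation of the components, and prove the following: (1) For arbitrary covariances, every global maximum of the modulus lies within Mahalanobis distance $C\sqrt{M\log M}$ of a mean. The constant is absolute, so the bound depends on neither the dimension nor the condition numbers. (2) For a common covariance, the optimal bound is $(1+o(1))\sqrt{2M}$, uniformly in the dimension. (3) When one positive mixture is fitted to another by least squares, every global maximum of the residual lies within Mahalanobis distance $C\sqrt{n+M\log M}$ of a \emph{true} mean. The bounds in (1) and (3) are optimal up to the factor $\sqrt{\log M}$.
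\end{abstract}

\section{Introduction}

Zickert and Yarman \cite{ZY19} decompose a signal into Gaussians by repeatedly placing a new component at the maximum of the residual and refitting by least squares. In support of this rule they prove that every mode of a Gaussian mixture lies within $\sqrt n\,\sigma_{m,\max}^2/\sigma_{m,\min}$ of some mean $x_m$. Here $\sigma_{m,\max}$ and $\sigma_{m,\min}$ are the extreme standard deviations of that component. For a common covariance, $n$ may be replaced by the dimension of the affine span of the means, see \cite[Appendix A.1]{Lik26}.

These results need positive weights, so they describe only the first iteration. Afterwards the residual is a \emph{difference} of mixtures, and a good fit makes its terms cancel almost completely. In this paper we ask whether the maximum of what remains still points to a mean.

Earlier work on such cancellation falls into two groups. The first concerns a common covariance. When $M$ means merge on the line, the sum can tend to $p(x)e^{-x^2/2}$ with $\deg p<M$, and by the theory of Mhaskar and Saff \cite{MS85} this function attains its norm in $|x|\le\sqrt{2M}$. Mhaskar \cite{Mha04} carried estimates for weighted polynomials over to Gaussian sums with separated means. Without separation, and in one variable, there are Bernstein and Remez inequalities \cite{Erd06,Erd09}, and the Fourier transform is concentrated on an interval of length $O(\sqrt M)$ \cite{EMM20}.

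The second group allows unequal covariances. Robust identifiability was established in \cite{KMV10,MV10} by projecting to lines, deconvolving and counting zeros, and we use all three devices. Sharp powers of the separation are obtained in \cite{NLRH26}, for a fixed dimension, a fixed number of components and a compact parameter set. Darrow \cite{Dar26} uses gaps between widths to control the broad part of a signed univariate sum.

Our results differ from these in that
\begin{enumerate}
\item they locate the maximum for all means and covariances, with nearly optimal dependence on $M$ (Theorems \ref{thm:main} and \ref{thm:res});
\item they show that the Mhaskar--Saff radius $\sqrt{2M}$ is asymptotically valid for a common covariance in every dimension, however the means are arranged (Theorem \ref{thm:common}).
\end{enumerate}
We know of no earlier bound for the location of the maximum of a multivariate signed mixture that depends on $M$ alone. The main step is Proposition \ref{prop:cluster}. It splits any signed mixture into clusters of nearly identical Gaussians, and shows that cancellation between clusters costs at most a factor $e^{C(n+M\log M)}$.

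Section \ref{sec:problem} sets up the problem. Section \ref{sec:method} develops a method for separating the terms of a univariate sum. Section \ref{sec:theory} contains the three theorems and the lower bounds, and Section \ref{sec:conc} records what remains open.

\section{Problem statement}\label{sec:problem}

For $x_m\in\R^n$ and positive definite matrices $\Sigma_m$, put
\[
d_m(x):=|\Sigma_m^{-1}(x-x_m)|,\qquad g_m(x):=e^{-d_m(x)^2/2}.
\]
Thus $d_m$ is the Mahalanobis distance to $x_m$, and $|x-x_m|\le\sigma_{m,\max}d_m(x)$. Let $\gamma_m$ be the probability measure with density proportional to $g_m$. A \emph{signed mixture} is a sum
\[
f=\sum_{m=1}^M a_mg_m,\qquad a_m\in\R .
\]
We write $f_S$ for the partial sum over an index set $S$, and $|f|_p$ for the $L^p$-norm. Zero weights are allowed, so partial sums may be regarded as having $M$ terms. The letters $C,c$ denote positive absolute constants that may change from one occurrence to the next.

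We seek bounds on
\begin{enumerate}
\item $\min_m d_m(x')$, where $x'$ is a global maximum of $|f|$;
\item $\min\{d_m(x'):a_m>0\}$, where $x'$ is a global maximum of $f$ and
\begin{equation}\label{eq:normal}
\int fg_m\,dx=0\qquad\text{whenever }a_m<0 .
\end{equation}
\end{enumerate}
In the second problem the positive terms form the signal, the negative terms form the fit, and $M$ counts both. Condition \eqref{eq:normal} holds at any local minimum of $|f|_2$ over non-negative fitted weights. It therefore holds after each iteration of the algorithm of \cite{ZY19}, in the idealized setting of a noise-free mixture observed on all of $\R^n$.

No bound is possible for local maxima of $|f|$, or for global maxima of an unrestricted $f$. Indeed, $e^{-(x-\epsilon)^2/2}-2e^{-x^2/2}$ has a positive maximum, but is negative for $x\le\epsilon^{-1}\log2$.

\section{Separation method}\label{sec:method}

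In this section we consider functions of one variable,
\begin{equation}\label{eq:Phi}
\Phi(z)=\sum_{m=1}^M c_m e^{b_mz+t_mz^2/2},\qquad [\Phi]:=\max_{0\le k<2M}|\Phi^{(k)}(0)|,
\end{equation}
with real parameters. Let $\varphi_t$ be the centred normal density of variance $t$, and let $P_t$ be convolution with $\varphi_t$. If all $t_m>0$, then $\Phi(z)=\int e^{zy}h(y)\,dy$, where
\begin{equation}\label{eq:h}
h(y)=\sum_{m=1}^M c_m\varphi_{t_m}(y-b_m).
\end{equation}
We then set $[h]:=[\Phi]$, the largest modulus of a moment of $h$ of order below $2M$. For a polynomial $p$, let $\|p\|$ be the sum of the moduli of its coefficients. On polynomials, $P_t=\exp(\frac t2\frac{d^2}{dy^2})$ is defined for all real $t$.

We use the following consequences of Leibniz' rule and the formula for $P_t$ without further comment. Let $\Lambda\ge2M$ and $|b|,|t|,|\lambda|\le\Lambda$. Then $[e^{bz+tz^2/2}\Phi(\lambda z)]\le\Lambda^{CM}[\Phi]$, and $\|P_tp\|\le\Lambda^{CM}\|p\|$ if $\deg p<2M$.

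The first two lemmas show that $[h]$ controls $h$. The next two split $h$ at a gap in the means and at a gap in the variances.

\subsection{Control by moments}

\begin{lemma}\label{lem:growth}
Suppose $|b_m|\le L$ and $0\le t_m\le T$, where $0<T\le2$. For $z\in\C$ and $s=|\mathrm{Re}\,z|$,
\[
|\Phi(z)|\le \big(M(2+L)\big)^{CM}(1+|z|)^{2M}\,e^{Ls+CM\sqrt T s+CTs^2}\,[\Phi].
\]
\end{lemma}

\begin{proof}
We express $\Phi(z)$ through Lagrange interpolation at the eigenvalues of a random matrix. By continuity we may assume $t_1>\dots>t_M>t_{M+1}:=0$.

Let $H$ be a Hermitian $k\times k$ matrix with eigenvalues $y_1,\dots,y_k$, and let $\psi=(\psi_1,\dots,\psi_k)$ consist of polynomials and exponentials. Put
\[
D_\psi(H):=\frac{\det[\psi_i(y_j)]}{\Delta(y)},\qquad \Delta(y):=\prod_{i<j}(y_j-y_i),
\]
extended by continuity to repeated eigenvalues. Let $G$ be a random Hermitian matrix with density proportional to $e^{-\mathrm{Tr}\,G^2/2}$. If a Hermitian matrix $A$ has distinct eigenvalues $\alpha_j$, the ordered eigenvalues of $A+\sqrt tG$ have density $\det[\varphi_t(y_i-\alpha_j)]\Delta(y)/\Delta(\alpha)$, see \cite{Joh01}. Andr\'eief's identity and continuity in $A$ therefore give, for all Hermitian $A$,
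\begin{equation}\label{eq:dyson}
\E D_\psi(A+\sqrt tG)=D_{P_t\psi}(A).
\end{equation}

Take independent matrices $G_m$ of this kind, of size $2m$. Starting from the empty matrix $H_0$, define
\[
H_m:=(H_{m-1}\oplus b_mI_2)+\sqrt{t_m-t_{m+1}}\,G_m,\qquad
w_m:=\prod_{j\le m}\det(H_{j-1}-b_j)^2 .
\]
We claim that
\begin{equation}\label{eq:det}
\E[w_mD_\psi(H_m)]=\det\Big[P_{t_j-t_{m+1}}\psi_i(b_j),\ P_{t_j-t_{m+1}}\psi_i'(b_j)\Big]_{i\le2m,\ j\le m},
\end{equation}
where each $j$ contributes two columns. Put $\chi=P_{t_m-t_{m+1}}\psi$. By \eqref{eq:dyson}, integrating out $G_m$ replaces $D_\psi(H_m)$ by $D_\chi(H_{m-1}\oplus b_mI_2)$. The product of the latter with $\det(H_{m-1}-b_m)^2$ is
\[
\det\big[\chi_i(y_1),\dots,\chi_i(y_{2m-2}),\chi_i(b_m),\chi_i'(b_m)\big]/\Delta(y),
\]
where $y$ is the spectrum of $H_{m-1}$. Expanding along the last two columns proves \eqref{eq:det} by induction.

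Write $H=H_M$ and $w=w_M$. Since $w>0$ almost surely, $\tilde\E[\,\cdot\,]:=\E[w\,\cdot\,]/\E w$ is an expectation. For $\psi=(1,y,\dots,y^{2M-1})$, the determinant \eqref{eq:det} with $m=M$ equals $\E w>0$. Hence there is a unique polynomial $p$ of degree below $2M$ such that $P_{t_m}(p-e^{z\,\cdot})$ vanishes together with its derivative at $b_m$, for every $m$. It satisfies
\[
|\Phi(z)|=\Big|\sum_mc_mP_{t_m}p(b_m)\Big|\le\|p\|\,[\Phi].
\]
Now replace one monomial in $\psi$ by $e^{zy}$ and apply Cramer's rule to both sides of \eqref{eq:det}. This gives $p=\tilde\E\,p_H$, where $p_H$ interpolates $e^{zy}$ at the eigenvalues of $H$. If $\rho$ is the spectral radius of $H$, Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
\|p_H\|\le e^{\rho s}\sum_{j<2M}\frac{|z|^j(1+\rho)^j}{j!}\le e^{1+\rho s}(1+|z|)^{2M}(1+\rho)^{2M}.
\end{equation}

It remains to bound $\rho$. We have $H=\mathrm{diag}(b_1,b_1,\dots,b_M,b_M)+W$. In the standard Hilbert--Schmidt orthonormal basis, the $4M^2$ coordinates of $W$ are independent centred Gaussians of variance at most $T$. Thus $X:=\|W\|_{HS}/\sqrt T$ satisfies $\rho\le L+\sqrt TX$ and $\E e^{X^2/4}\le2^{2M^2}$.

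The weight $w$ is a polynomial of degree at most $2M^2$ in Gaussian variables. By hypercontractivity \cite[Chapter 5]{Jan97}, $(\E w^2)^{1/2}\le3^{2M^2}\E w$. Cauchy--Schwarz then yields $\tilde\E e^{X^2/8}\le e^{CM^2}$. For $\lambda>0$, use $\lambda X\le\theta X^2/8+2\lambda^2/\theta$ with $\theta=\min(1,\lambda/M)$, and Jensen's inequality, to get
\[
\tilde\E e^{\lambda X}\le e^{C(M\lambda+\lambda^2)} .
\]
Finally $(1+\rho)^{2M}\le(CM(1+L))^{2M}e^X$. The lemma follows from \eqref{eq:newton} by taking $\lambda=1+\sqrt Ts$.
\end{proof}

\begin{lemma}\label{lem:norms}
Suppose $|b_m|\le L$ and $\tau\le t_m\le2$, where $0<\tau\le1$. Put $\Lambda=M(2+L)/\tau$. Then
\begin{align}
|h(y+iv)|&\le\Lambda^{CM}e^{-(|y|-L)_+}[h], && y\in\R,\ |v|\le\sqrt\tau,\label{eq:tail}\\
[h]\,\|p\|&\le\Lambda^{CM}\int_\R|hp|, && \deg p<2M.\label{eq:hp}
\end{align}
In particular, $[h]$ and $|h|_1$ agree up to a factor $\Lambda^{CM}$.
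\end{lemma}

\begin{proof}
Write $\Phi=e^{\tau z^2/2}\Phi_0$ and apply Lemma \ref{lem:growth} to $\Phi_0$. Inserting the result into
\[
h(\zeta)=\frac1{2\pi}\int_\R\Phi(s+i\xi)e^{-(s+i\xi)\zeta}\,d\xi,\qquad s\in\{-1,0,1\},
\]
gives \eqref{eq:tail}.

Assume $h\ne0$. By \eqref{eq:tail}, the region $|y|>\Lambda^C$ contributes at most $[h]/2$ to each moment of order below $2M$, if $C$ is large. Hence $[h]\le\Lambda^{CM}|h|_\infty$. Using \eqref{eq:tail} again, $|h|$ attains its maximum at some $y_0$ with $|y_0|\le\Lambda^C$, and $|h|\le\Lambda^{CM}|h|_\infty$ in the strip $|v|\le\sqrt\tau$.

By the three lines theorem, $|h|\le e|h|_\infty$ for $|v|\le\sqrt\tau/(CM\log\Lambda)$. Cauchy's estimate gives $|h'|_\infty\le\Lambda^C|h|_\infty$. So $|h|\ge|h|_\infty/2$ on an interval $J\ni y_0$ of length $\Lambda^{-C}$. Divide $J$ into $4M$ equal pieces and choose a minimum of $|p|$ in every second piece. Lagrange interpolation at these points gives $\|p\|\le\Lambda^{CM}\int_J|p|$, and \eqref{eq:hp} follows.
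\end{proof}

\subsection{Splitting at gaps}

\begin{lemma}\label{lem:means}
There is an absolute constant $C_0\ge2$ with the following property. Suppose $1\le t_m\le2$, and divide the terms of $h$ into groups by cutting the ordered list of means at every gap longer than $C_0M^2$. Then the group sums $h_j$ satisfy $\sum_j|h_j|_1\le2|h|_1$.
\end{lemma}

\begin{proof}
The means of group $j$ span an interval of length at most $C_0M^3$. Let $U_j$ be its $C_0M^2/2$-neighbourhood. After a translation, Lemma \ref{lem:norms} gives
\[
\int_{U_j^c}|h_j|\le(C_0M)^{CM}e^{-C_0M^2/2}|h_j|_1\le\tfrac14|h_j|_1
\]
for large $C_0$. The $U_j$ are disjoint, so
\[
|h|_1\ge\sum_j\Big(\int_{U_j}|h_j|-\int_{U_j^c}|h_j|\Big)\ge\frac12\sum_j|h_j|_1.\qedhere
\]
\end{proof}

The next lemma uses two known zero counts. First, a sum of $j$ univariate Gaussians changes sign at most $2j-2$ times. This is \cite[Proposition 7]{KMV10} for distinct variances, and follows in general by perturbation. Second, let $q\ne0$ be a real polynomial and $t>0$. Then the number of real zeros of $P_tq$, with multiplicity, is at most the number of sign changes of $q$. This is Descartes' rule for the Laplace integral $P_tq/\varphi_t$, see \cite{Kar68}.

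A test polynomial with a double zero at one mean appears in the zero count of \cite{ZZ26}. We impose double zeros at many times of the heat flow at once.

\begin{lemma}\label{lem:vars}
Suppose $|b_m|\le L$ and $0<t_m\le2$, and that no $t_m$ lies in $(s,s+\tau)$, where $s\ge0$ and $0<\tau\le1$. Let $h^+$ be the sum of the terms with $t_m\ge s+\tau$. Then $[h^+]\le\Lambda^{CM}[h]$, where $\Lambda=M(2+L)/\tau$.
\end{lemma}

\begin{proof}
Assume $h^+\neq0$, and let $j$ be the number of its terms. Put $s'=s+\tau/2$. Then $h^+=P_{s'}u$, where $u$ is of the form \eqref{eq:h} with variances at least $\tau/2$. Let $y_1,\dots,y_k$ be the points where $u$ changes sign, so $k\le2j-2$. Let $l\le M-j$ be the number of distinct pairs $(b_m,t_m)$ with $t_m\le s$.

By counting dimensions, there is a real polynomial $q\ne0$ of degree at most $k+2l<2M$ such that
\[
P_{t_m}q(b_m)=P_{t_m}q'(b_m)=0\quad(t_m\le s),\qquad P_{s'}q(y_i)=0\quad(i\le k).
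\]
The number of real zeros of $P_tq$, with multiplicity, is non-increasing in $t$. A multiple zero contributes at least two more to this number than to the number of sign changes. Hence the number drops by at least two for each of the $l$ pairs, and $p:=P_{s'}q$ has at most $k$ real zeros.

These zeros must be the $y_i$, and they are simple. Thus $up$ has constant sign. The terms with $t_m\le s$ integrate to zero against $q$, so
\[
\int|up|=\Big|\int h^+q\Big|=\Big|\int hq\Big|\le[h]\,\|q\|\le\Lambda^{CM}[h]\,\|p\| .
\]
By \eqref{eq:hp} we get $[u]\le\Lambda^{CM}[h]$, and the same bound follows for $[h^+]$.
\end{proof}

\begin{prop}\label{prop:sep}
Suppose $0<t_m\le1$ for all $m$, and let $0<\delta\le1$. Let $S$ be an index set such that $|b_m|\le1$ for $m\in S$ and
\[
|b_m-b_l|+|t_m-t_l|\ge\delta\qquad(m\in S,\ l\notin S).
\]
Then $[h_S]\le(2M/\delta)^{CM}|h|_1$.
\end{prop}

\begin{proof}
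Write $\lesssim$ for an inequality up to a factor $(2M/\delta)^{CM}$, and assume $S\neq\emptyset$. Apply Lemma \ref{lem:means} to $P_1h$. One group $A$ contains $S$, and its means satisfy $|b_m|\le1+C_0M^3$. By Lemma \ref{lem:norms},
\[
[h_A]\lesssim[P_1h_A]\lesssim|P_1h_A|_1\le2|h|_1 .
\]

Put $\eta=(\delta/(4C_0M^2))^2$. Cut the ordered list of variances in $A$ at every gap longer than $\eta/M$. For each resulting block $B$, Lemma \ref{lem:vars} applied to $h_A$ at the adjacent gaps gives $[h_B]\lesssim[h_A]$.

The variances in $B$ differ by at most $\eta$. Shift them by a common constant into $[\eta,2\eta]$, and then dilate the line by $\eta^{-1/2}$. This turns $h_B$ into a sum $\tilde h_B$ with variances in $[1,2]$. Since $\eta\le\delta/2$, the means indexed by $B\cap S$ are now at distance at least $2C_0M^2$ from those indexed by $B\setminus S$. So $B\cap S$ is a union of groups in Lemma \ref{lem:means}, and
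\[
[h_{B\cap S}]\lesssim|\tilde h_{B\cap S}|_1\le2|\tilde h_B|_1\lesssim[h_B]\lesssim|h|_1 .
\]
Summing over the blocks completes the proof.
\end{proof}

\section{Location of maxima}\label{sec:theory}

We first lift Proposition \ref{prop:sep} to $\R^n$ and deduce the bounds for general covariances. A different argument then gives the sharp constant for a common covariance. We end with the lower bounds.

\subsection{General covariances}

We use the inequality of Brudnyi and Ganzburg \cite{BG73}. Let $\mathcal B$ be the unit ball of $\R^n$, let $\Omega\subset\mathcal B$ have relative volume $\omega>0$, and let $p$ be a real polynomial of degree at most $k$. Then
\begin{equation}\label{eq:BG}
\sup_{\mathcal B}|p|\le(4n/\omega)^k\sup_\Omega|p| .
\end{equation}

\begin{prop}\label{prop:cluster}
The indices of any signed mixture $f$ can be partitioned into clusters such that, for every cluster $S$, every $j\in S$ and every $x\in\R^n$,
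\[
|f_S(x)|\le e^{C(n+M\log M)}\,e^{-d_j(x)^2/4}\int|f|\,d\gamma_j .
\]
\end{prop}

\begin{proof}
Put $N=M+n$, and let $K$ denote any factor of the form $e^{C(n+M\log M)}$. Since $M\log N\le M\log M+n$, we have $C^nN^{CM}\le K$.

\emph{The clusters.} Let $\epsilon=c_0/M$, where $c_0$ is a small absolute constant. Consider the affinely invariant pseudometric
\[
\varrho(m,l):=\sup_x\Big|\log\frac{1+d_m(x)^2}{1+d_l(x)^2}\Big| .
\]
Join $m$ and $l$ if $\varrho(m,l)<\epsilon/M$, and take the connected components as clusters. Each has diameter less than $\epsilon$.

Fix $j\in S$ and choose affine coordinates in which $d_j(x)=|x|$. Write $Q_m=\Sigma_m^{-2}$. Then $1+d_m(x)^2$ is the quadratic form in $(x,1)$ with matrix
\[
A_m=\begin{pmatrix}Q_m&-Q_mx_m\\-x_m^TQ_m&1+x_m^TQ_mx_m\end{pmatrix},\qquad A_j=I.
\]
The inequality $\varrho(m,l)\le r$ means $e^{-r}A_l\le A_m\le e^rA_l$. In operator norm we therefore have
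\[
\|A_m-I\|\le2\epsilon,\qquad\|A_m-A_l\|\ge\epsilon/(4M)\qquad(m\in S,\ l\notin S).
\]

Let $F=fe^{-|x|^2/2}$. Its $m$th term is a multiple of the normal density with covariance $V_m=(I+Q_m)^{-1}\le I$ and mean $y_m=V_mQ_mx_m$. For $m\in S$ we have $|y_m|+\|V_m-I/2\|\le C\epsilon$. On the set $\{|y|\le1,\ I/4\le V\le3I/4\}$, the map $(y_m,V_m)\mapsto A_m$ is Lipschitz with an absolute constant. Hence
\begin{equation}\label{eq:apart}
|y_m-y_l|+\|V_m-V_l\|\ge c\epsilon/M\qquad(m\in S,\ l\notin S).
\end{equation}

\emph{Moments of $F_S$.} For $0\ne v\in\mathcal B$, the image of $F\,dx$ under $x\mapsto v\cdot x$ has a density of the form \eqref{eq:h}. Its parameters are $b_m=v\cdot y_m$ and $t_m=v^TV_mv$, and its $L^1$-norm is at most $|F|_1$.

For $m\in S$ and $l\notin S$, the differences $b_m-b_l$ and $t_m-t_l$ are polynomials in $v$ of degree at most two. By \eqref{eq:apart}, one of them has modulus at least $N^{-C}$ somewhere on $\mathcal B$. By \eqref{eq:BG}, there is an absolute $C'$ such that this polynomial has modulus below $\delta:=N^{-C'}$ on a set of relative volume at most $1/(2M^2)$. So Proposition \ref{prop:sep} applies on at least half of $\mathcal B$, and there it gives
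\begin{equation}\label{eq:mom}
\Big|\int(v\cdot x)^kF_S(x)\,dx\Big|\le N^{CM}|F|_1,\qquad k<2M .
\end{equation}
The integral is a polynomial in $v$ of degree at most $k$. By \eqref{eq:BG}, the bound \eqref{eq:mom} extends to all $v\in\mathcal B$.

\emph{Derivatives of $F_S$.} For a unit vector $v$, the function $e^{-z^2/8}\int e^{zv\cdot x}F_S\,dx$ has the form \eqref{eq:Phi} with $|b_m|\le1$ and $0\le t_m\le1$. Lemma \ref{lem:growth} on the imaginary axis and \eqref{eq:mom} give
\[
|\widehat{F_S}(\xi)|\le N^{CM}(1+|\xi|)^{2M}e^{-|\xi|^2/8}|F|_1 .
\]
Note that $(1+|\xi|)^{4M}\le(2M)^{CM}e^{|\xi|^2/16}$ and $|F|_1=(2\pi)^{n/2}\int|f|\,d\gamma_j$. By Fourier inversion, all directional derivatives of $F_S$ of order below $2M$ are bounded by $K\int|f|\,d\gamma_j$.

\emph{Decay of $f_S$.} For a unit vector $v$, put
\[
\Psi(s):=e^{(1+2\epsilon)s^2/2}f_S(sv)=e^{(1+\epsilon)s^2}F_S(sv).
\]
By the previous step, $[\Psi]\le K\int|f|\,d\gamma_j$. Moreover $\Psi$ has the form \eqref{eq:Phi}, with $|b_m|=|v\cdot Q_mx_m|\le2\epsilon$ and $t_m=1+2\epsilon-v^TQ_mv\in[0,4\epsilon]$. For $s\ge0$, Lemma \ref{lem:growth} gives
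\[
|f_S(sv)|\le K(1+s)^{2M}e^{2\epsilon s+CM\sqrt\epsilon\,s+C\epsilon s^2-s^2/2}\int|f|\,d\gamma_j,
\]
where the two displayed constants $C$ do not depend on $c_0$. Now $M\sqrt\epsilon\,s\le M+c_0s^2$ and $(1+s)^{2M}\le(2M)^{CM}e^{s^2/8}$. The claim follows when $c_0$ is small enough.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a signed mixture of $M$ Gaussians in any dimension. If $f(x)>0$, then there is an index $m$ with $a_m>0$ such that
\[
f(x)\le(2M)^{CM}e^{-d_m(x)^2/4}\,|f|_\infty .
\]
\end{theorem}

\begin{proof}
Restrict $f$ to an affine subspace of dimension between $1$ and $M$ that contains $x$ and all the means. The restriction is a signed mixture with the same weights and the same distances $d_m(x)$, and its sup-norm is no larger. So we may assume $n\le M$. Some cluster satisfies $f_S(x)\ge f(x)/M>0$, and it must contain an index $m$ with $a_m>0$. Apply Proposition \ref{prop:cluster} with $j=m$.
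\end{proof}

\begin{cor}\label{cor:max}
Let $f\ne0$ and let $x'$ be a global maximum of $|f|$. Then there is an index $m$ such that $a_m$ has the sign of $f(x')$ and
\[
d_m(x')\le C\sqrt{M\log M}.
\]
\end{cor}

\begin{proof}
For $M\ge2$, apply Theorem \ref{thm:main} to $f$ or $-f$. The case $M=1$ is trivial.
\end{proof}

\begin{theorem}\label{thm:res}
Let $f\ne0$ be a signed mixture on $\R^n$ satisfying \eqref{eq:normal}. Then $\sup f>0$. For every $x'$ with $f(x')\ge\frac12\sup f$, there is an index $m$ with $a_m>0$ and
\[
d_m(x')\le C\sqrt{n+M\log M}.
\]
\end{theorem}

\begin{proof}
Since $f$ vanishes at infinity, $\sup f\ge0$. If $a_j<0$, then \eqref{eq:normal} gives
\[
\int|f|\,d\gamma_j=2\int f_+\,d\gamma_j\le2\sup f .
\]
By Proposition \ref{prop:cluster}, every cluster containing a negative weight satisfies $|f_S|_\infty\le e^{C(n+M\log M)}\sup f$. The remaining clusters have non-negative sums. Adding over the clusters bounds $f$ from below, and so
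\[
|f|_\infty\le e^{C(n+M\log M)}\sup f .
\]
Thus $\sup f>0$, and Theorem \ref{thm:main} gives the distance bound.
\end{proof}

\subsection{Common covariance}

The next lemma is a Gram matrix version of an idea from quantum optics: coherent states can be ruled out one at a time by displacement and photon counting, see van Enk \cite{vE02}. Inner products are linear in the first argument.

\begin{lemma}\label{lem:poisson}
Let $\alpha_0,\dots,\alpha_M\in\C^k$ satisfy $|\alpha_m-\alpha_0|^2\ge\lambda>0$ for $m\ge1$. Let $e_0,\dots,e_M$ be vectors in a Hilbert space with
\[
\langle e_m,e_l\rangle=e^{L_{ml}},\qquad L_{ml}:=\langle\alpha_m,\alpha_l\rangle-\tfrac12|\alpha_m|^2-\tfrac12|\alpha_l|^2 .
\]
Let $Z$ be a Poisson variable with mean $\lambda$. Then every $u$ in the span of $e_1,\dots,e_M$ satisfies $|\langle u,e_0\rangle|^2\le\Prob(Z<M)\|u\|^2$.
\end{lemma}

\begin{proof}
Let $T_m$ be independent exponential variables with rates $|\alpha_m-\alpha_0|^2$. We show by induction on $M$ that, for $t\ge0$ and $z\in\C^{M+1}$,
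\begin{equation}\label{eq:gram}
\mathcal N_t(z):=\sum_{m,l=0}^Mz_m\bar z_le^{tL_{ml}}\ge|z_0|^2\,\Prob(T_1+\dots+T_M\le t).
\end{equation}
For $M=0$ this is an equality. For the induction step put $\beta_m=\alpha_m-\alpha_M$ and $\ell_m=L_{mM}$. Then $L_{ml}=\langle\beta_m,\beta_l\rangle+\ell_m+\bar\ell_l$, and so
\[
e^{tL_{ml}}=e^{t(\ell_m+\bar\ell_l)}+\int_0^t\langle\beta_m,\beta_l\rangle e^{s(\ell_m+\bar\ell_l)}e^{(t-s)L_{ml}}\,ds .
\]
The first term is a positive semidefinite matrix. Hence
\[
\mathcal N_t(z)\ge\int_0^t\sum_{i=1}^k\mathcal N_{t-s}(z^{s,i})\,ds,\qquad z_m^{s,i}:=z_me^{s\ell_m}\beta_{m,i}.
\]
Since $z_M^{s,i}=0$, the induction hypothesis applies to each term. Moreover $\sum_i|z_0^{s,i}|^2=|z_0|^2|\beta_0|^2e^{-s|\beta_0|^2}$, which is $|z_0|^2$ times the density of $T_M$. This proves \eqref{eq:gram}.

Take $t=1$ and lower all the rates to $\lambda$. We find that the unit vector $e_0$ has squared distance at least $\Prob(Z\ge M)$ from the span of the others, which is the claim.
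\end{proof}

\begin{lemma}\label{lem:lowdim}
Let $f=\sum_{m=1}^Ma_me^{-|x-x_m|^2/2}$ on $\R^k$, where $1\le k\le M$ and $f\neq0$. Put $d(x)=\min\{|x-x_m|:a_m\ne0\}$. For $0<\eta\le1/2$,
\[
f(x)^2\le(CM/\eta)^{2k}\,e^{M(\eta+\eta^2)-\eta d(x)^2/2}\,|f|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Translate $x$ to the origin and discard the terms with zero weight. For $\xi\in\R^k\setminus\{0\}$, apply Lemma \ref{lem:poisson} in $L^2(\R^k)$ to
\[
e_m(y)=\pi^{-k/4}e^{-|y-x_m|^2/2},\qquad e_0(y)=\pi^{-k/4}e^{i\xi\cdot y-|y|^2/2}.
\]
Here $\alpha_m=x_m/\sqrt2$, $\alpha_0=i\xi/\sqrt2$ and $\lambda=(d(0)^2+|\xi|^2)/2$. We have
\[
\Prob(Z<M)\le\E(1-\eta)^{Z-M}\le e^{M(\eta+\eta^2)-\eta\lambda}.
\]
Fourier inversion gives $f(0)=(2\pi)^{-k}\pi^{k/4}\int\langle f,e_0\rangle\,d\xi$. Integrating the bound on $\langle f,e_0\rangle$ and translating back, we obtain
\[
f(x)^2\le\eta^{-k}e^{M(\eta+\eta^2)-\eta d(x)^2/2}\,|f|_2^2 .
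\]
With $\eta=1/2$, this shows that at most half of $\int f^2$ comes from the set $\{d>C\sqrt M\}$. Its complement is covered by $M$ balls of radius $C\sqrt M$. Hence $|f|_2^2\le(CM)^{2k}|f|_\infty^2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:common}
Let $f\ne0$ be a signed mixture of $M$ Gaussians with a common covariance, in any dimension. Every global maximum $x'$ of $|f|$ satisfies
\[
\min_md_m(x')\le\sqrt{2M}+CM^{1/6}(\log M)^{2/3}.
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:max} we may assume that $M$ is large. Normalize so that the covariance is $I$, $x'=0$ and $|f(0)|=1$. Put $R=\min_m|x_m|$. We may assume $R^2\ge2M$. Lemma \ref{lem:lowdim} is too weak in dimension comparable to $M$, so we first reduce the dimension. Set
\[
k=\lceil(M\log M)^{1/3}\rceil,\qquad\beta=\frac{2\log M}k,\qquad\eta=\sqrt{\frac{k\log M}M}.
\]

Let $u_m=x_m/|x_m|$, and let $Y$ be spanned by $\min(k,n)$ leading eigenvectors of $\sum_m u_mu_m^T$. This matrix has trace $M$. Hence the components $v_m$ of $u_m$ orthogonal to $Y$ satisfy
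\begin{equation}\label{eq:bessel}
\Big|\sum_m\theta_mv_m\Big|^2\le\frac Mk\sum_m\theta_m^2,\qquad\theta\in\R^M .
\end{equation}
Let $B=\{m:|v_m|^2\ge\beta\}$. For $m\in B$ put $w_m=k\sqrt{2\beta/M}\,v_m/|v_m|$, and for $J\subset B$ put $w_J=\sum_{m\in J}w_m$. Then $w_m\cdot x_m\ge2k\beta$, and \eqref{eq:bessel} gives $|w_J|^2/2\le k\beta|J|$.

Define
\[
\tilde f:=\sum_{l=1}^Ma_l\prod_{m\in B}\big(1-e^{w_m\cdot(x_l-x_m)}\big)\,g_l .
\]
For $x\in Y$ and $w\perp Y$ we have $g_l(x+w)=g_l(x)e^{w\cdot x_l-|w|^2/2}$. Expanding the product therefore gives
\[
\tilde f(x)=\sum_{J\subset B}(-1)^{|J|}\exp\Big(\tfrac12|w_J|^2-\sum_{m\in J}w_m\cdot x_m\Big)f(x+w_J),\qquad x\in Y .
\]
The exponential is at most $e^{-k\beta|J|}=M^{-2|J|}$. Thus $|\tilde f-f|\le(1+M^{-2})^M-1\le1/3$ on $Y$, and so $|\tilde f(0)|\ge\frac12\sup_Y|\tilde f|$.

The terms of $\tilde f$ with $l\in B$ vanish. On $Y$, each remaining term is a multiple of a Gaussian with identity covariance, centred at the projection of $x_l$. This projection has squared length at least $(1-\beta)R^2$. Lemma \ref{lem:lowdim} on $Y$ now yields
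\[
(1-\beta)R^2\le2M(1+\eta)+\frac{Ck\log M}\eta\le2M(1+C\eta).
\]
Both $\beta$ and $\eta$ are $O(M^{-1/3}(\log M)^{2/3})$, which proves the theorem.
\end{proof}

\subsection{Lower bounds}

\begin{prop}\label{prop:lower}
Let $n\ge1$ and $M\ge2$. For each of the following properties, there is a non-zero signed mixture on $\R^n$ that has it and satisfies \eqref{eq:normal}.
\begin{enumerate}
\item There are $M$ terms with a common covariance, and every global maximum $x'$ of $f$ or $|f|$ has $\min_md_m(x')\ge\sqrt{2M}-CM^{-1/6}$.
\item There are $M$ terms, and every global maximum $x'$ of $f$ or $|f|$ has $\min_md_m(x')\ge2\sqrt M-CM^{-1/6}$.
\item There are two terms, and every global maximum $x'$ of $f$ has $\min_md_m(x')\ge\sqrt{n/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first two claims it suffices to take $n=1$, since we can multiply by a standard Gaussian in the other variables. Let $\nu=1$ for the first claim and $\nu=2$ for the second. For small $\epsilon>0$, take $g_m$ proportional to $\exp(-x^2/2+(m-1)\epsilon x^\nu)$. These Gaussians span the functions
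\[
p\big((e^{\epsilon x^\nu}-1)/\epsilon\big)\,e^{-x^2/2},\qquad\deg p<M.
\]
Let $f_\epsilon$ be the one with $p$ monic of degree $M-1$ that is orthogonal to $g_1,\dots,g_{M-1}$. Its weight $a_M$ is positive, so \eqref{eq:normal} holds.

As $\epsilon\to0$ we have $d_m(x)\to|x|$. The functions above converge to $p(x^\nu)e^{-x^2/2}$, uniformly and in $L^2$. Hence $f_\epsilon$ converges uniformly to a positive multiple of the Hermite function of degree $k=\nu(M-1)$. The local maxima of the modulus of this function increase strictly with $|x|$, and its largest zero is $\sqrt{2k+1}-O(k^{-1/6})$, see \cite[Theorem 7.6.3 and \S6.32]{Sze75}. It is positive to the right of that zero. So the global maxima of the function and of its modulus lie beyond the extreme zeros, and both claims follow.

For the third claim, use the same construction in $\R^n$ with $M=2$ and with $|x|^2$ in place of $x^\nu$. The limit is $(|x|^2-n/2)e^{-|x|^2/2}$, which is maximal exactly where $|x|^2=n/2+2$.
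\end{proof}

\section{Conclusion}\label{sec:conc}

The number of terms alone limits how far cancellation can move the largest peak of a Gaussian sum from the means. The worst-case Mahalanobis distance is asymptotic to $\sqrt{2M}$ for a common covariance. In general it lies between $2\sqrt M-o(1)$ and $C\sqrt{M\log M}$, and we have not determined whether the logarithm is needed.

For least-squares residuals, Theorem \ref{thm:res} gives a location guarantee for the initialization rule of \cite{ZY19} at every iteration, however small the residual has become. It does not account for noise, sampling or the smoothing step of that algorithm, and we have not made the constants explicit.

\begin{thebibliography}{NLRH26}

\bibitem[BG73]{BG73}
Yu.~A. Brudnyi and M.~I. Ganzburg.
On an extremal problem for polynomials in $n$ variables.
\emph{Math. USSR Izvestiya}, 7, 1973.

\bibitem[Dar26]{Dar26}
D. Darrow.
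Sharp Gaussian approximation on the line.
arXiv:2612.31705.

\bibitem[EMM20]{EMM20}
T. Erd\'elyi, C. Musco, and C. Musco.
Fourier sparse leverage scores and approximate kernel learning.
arXiv:2006.07340.

\bibitem[Erd06]{Erd06}
T. Erd\'elyi.
Bernstein-type inequalities for linear combinations of shifted Gaussians.
\emph{Bull. London Math. Soc.}, 38, 2006.

\bibitem[Erd09]{Erd09}
T. Erd\'elyi.
The Remez inequality for linear combinations of shifted Gaussians.
\emph{Math. Proc. Cambridge Philos. Soc.}, 146, 2009.

\bibitem[Jan97]{Jan97}
S. Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem[Joh01]{Joh01}
K. Johansson.
Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices.
\emph{Comm. Math. Phys.}, 215:683--705, 2001.

\bibitem[Kar68]{Kar68}
S. Karlin.
\emph{Total Positivity}, Vol.~I.
Stanford University Press, 1968.

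\bibitem[KMV10]{KMV10}
A.~T. Kalai, A. Moitra, and G. Valiant.
Efficiently learning mixtures of two Gaussians.
In \emph{Proceedings of STOC}, 2010.

\bibitem[Lik26]{Lik26}
\emph{Likelihood estimation of Gaussian mixtures with one mode per component}.
Preprint, arXiv:2612.40592.

\bibitem[Mha04]{Mha04}
H.~N. Mhaskar.
When is approximation by Gaussian networks necessarily a linear process?
\emph{Neural Networks}, 17:989--1001, 2004.

\bibitem[MS85]{MS85}
H.~N. Mhaskar and E.~B. Saff.
Where does the sup norm of a weighted polynomial live?
\emph{Constr. Approx.}, 1:71--91, 1985.

\bibitem[MV10]{MV10}
A. Moitra and G. Valiant.
Settling the polynomial learnability of mixtures of Gaussians.
In \emph{Proceedings of FOCS}, 2010.

\bibitem[NLRH26]{NLRH26}
H. Nguyen, D. Le, A. Rinaldo, and N. Ho.
Separation-dependent minimax rates for finite location-scale Gaussian mixtures.
arXiv:2612.46005.

\bibitem[Sze75]{Sze75}
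G. Szeg\H{o}.
\emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem[vE02]{vE02}
S.~J. van Enk.
Unambiguous state discrimination of coherent states with linear optics: application to quantum cryptography.
arXiv:quant-ph/0207138.

\bibitem[ZY19]{ZY19}
G. Zickert and C.~E. Yarman.
Gaussian mixture model decomposition of multivariate signals.
arXiv:1909.00367.

\bibitem[ZZ26]{ZZ26}
Y. Zhang and Q. Zhang.
Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts.
arXiv:2610.27265.

\end{thebibliography}

\end{document}
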